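# The Probability of Non-Controllability of Linear Systems on Generalized Heisenberg Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear systems with unbounded inputs on the $(2n+1)$-dimensional Heisenberg group, whose $m\le n$ controlled fields commute and are independent modulo the center.

When the derivation associated to the drift is a standard Gaussian, we prove that the system fails to be controllable with probability $\exp(-\Theta(m^{3/2}n^{1/2}))$, uniformly in $1\le m\le n$.

The lower bound is already reached by the quadratic obstruction of Dath and Jouan.

## 1 Introduction

A linear system on the Heisenberg group $\mathbb H^n$ has the form
$$(\Sigma)\qquad \dot g=\mathcal X(g)+\sum_{j=1}^m u_jB_j(g),\qquad u\in\mathbb R^m,$$
where the flow of $\mathcal X$ consists of automorphisms and the $B_j$ are right-invariant. The field $\mathcal X$ is determined by a derivation $D$ of the Lie algebra.

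Dath and Jouan [DJ] proved that the rank condition implies controllability when the Lie algebra generated by the $B_j$ contains the center. This always happens with more than $n$ independent inputs. There remains the case

**(C)** *$B_1,\dots,B_m$ commute and are linearly independent modulo the center, so that $m\le n$.*

For this case they gave an obstruction, based on a quadratic change of the central variable, and criteria for decoupled systems. When $n\ge2$ the decoupled systems form a null set.

We ask how far their sufficient condition extends to case (C) if a small set of drifts is discarded. For linear systems in $\mathbb R^n$ a null set would be enough. On $\mathbb H^n$ it is not, and we determine the size of the set that must be removed.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Fix $B_1,\dots,B_m$ satisfying (C), with $1\le m\le n$. Draw the derivation $D$ with density proportional to $\exp(-\frac14\operatorname{tr}D^TD)$ in the canonical basis. The probability $p_{n,m}$ that $(\Sigma)$ is not controllable satisfies*
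$$\exp\big(-C\,m^{3/2}n^{1/2}\big)\ \le\ p_{n,m}\ \le\ \exp\big(-c\,m^{3/2}n^{1/2}\big).$$
*The lower bound also holds for the probability that $(\Sigma)$ has a definite quadratic obstruction, in the sense of Section 2.1.*

Thus one input suffices outside a set of measure $e^{-c\sqrt n}$, and no sufficient condition can do better than $e^{-C\sqrt n}$. The lower bound that can be read directly from [DJ] is $e^{-Cn^2}$. We know of no other estimate of $p_{n,m}$.

The proof reduces controllability to the sign of a Hermitian $m\times m$ function of the frequency. This step is a form of the Kalman–Yakubovich–Popov lemma, and we follow Rantzer's proof [Ra]. A related use of imaginary eigenvalues is made in [ARS].

We then condition a Gaussian Hamiltonian matrix to have no imaginary eigenvalue. That ensemble was studied numerically in [Be]. The analogous event for Ginibre matrices, the absence of real eigenvalues, is treated in [Ka]. The main work is to find the further cost of definiteness at all frequencies: there are about $\sqrt{n/m}$ frequency windows, and each costs $e^{-\Theta(m^2)}$.

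We borrow the recursion in a Schur basis from [CM]. The combination of a shift with a small ball estimate comes from the theory of Gaussian persistence, see [FFN].

Section 2 fixes notation and quotes known facts. Section 3 gives the frequency conditions, and Section 4 describes the conditioned ensemble. The two bounds are proved in Sections 5 and 6.

## 2 Basic definitions and known results

The letters $c,C$ denote positive absolute constants, which may change from line to line. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the Schatten norms. A GOE matrix is real symmetric with density proportional to $e^{-\|N\|_2^2/4}$.

### 2.1 Linear systems on $\mathbb H^n$

Order the canonical basis as $(X_1,\dots,X_n,Y_1,\dots,Y_n,Z)$, and let $J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$. The derivations are the matrices
$$D=\begin{pmatrix}H+\frac d2I&0\\ l&d\end{pmatrix},\qquad H=\begin{pmatrix}A&R\\N&-A^T\end{pmatrix},$$
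with $N,R$ symmetric. For our law, $d,l,A,N,R$ are independent, $A$ has independent standard Gaussian entries, and $N,R$ are GOE.

In exponential coordinates $(v,z)$ the system is
$$\dot v=(H+\tfrac d2)v+Bu,\qquad \dot z=dz+lv+\tfrac12v^TJBu. \tag{1}$$
Here $B$ has rank $m$ and $B^TJB=0$. The central components of the $B_j$ have been removed by adding a linear form to $z$. This changes only $l$, on which nothing below depends.

The group $\mathbf U(n)=Sp(2n,\mathbb R)\cap O(2n)$ preserves the law of $H$ and is transitive on isotropic $m$-planes. We may therefore take $B=(I_m,0)^T$.

We say that $(\Sigma)$ has a *definite quadratic obstruction* if $d\ne0$ and some variable $w=z+(\text{polynomial of degree two in }v)$ satisfies
$$\dot w=dw+l'v+Q'(v)$$
with $Q'$ positive definite. This is the strict case of the obstruction of [DJ]. If $\mu=\min(l'v+Q'(v))$, then $e^{-dt}(w+\mu/d)$ never decreases, so $(\Sigma)$ is not controllable.

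### 2.2 Gaussian measures

**(G1)** [Roy] A centered Gaussian measure satisfies $\gamma(K\cap K')\ge\gamma(K)\gamma(K')$ for symmetric convex sets $K,K'$.

**(G2)** The standard Gaussian measure satisfies $\gamma(K+h)\ge e^{-|h|^2/2}\gamma(K)$ for symmetric $K$.

**(G3)** (See [DS].) A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by $t$, on a given side, with probability at most $e^{-t^2/2}$. The singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$. If a centered Gaussian $m\times m$ matrix $\Theta$ has $\mathbb E|a^*\Theta b|^2\le1$ for all unit vectors $a,b$, then $\mathbb E\|\Theta\|^4\le Cm^2$.

**(G4)** Let $V$ be a nonnegative quadratic form in a standard Gaussian vector, with largest eigenvalue $v_0$, and let $\mu\ge0$. Diagonalization gives:

- $\mathbb Ee^{\mu V}\le e^{2\mu\mathbb EV}$ when $\mu v_0\le1/4$;
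- $\mathbb Ee^{-\mu V}\le\exp\big(-\mu\mathbb EV/(1+2\mu v_0)\big)$;
- $\mathbb E\log V\ge\log\mathbb EV-C$.

### 2.3 Real Ginibre matrices

Let $A$ be $n\times n$ standard Gaussian, with eigenvalues $\lambda_k=x_k+iy_k$. The following facts are due to [LS, Ed].

**(E1)** On unordered spectra with $\nu$ conjugate pairs, the density of the eigenvalues is
$$\frac{2^\nu}{C_n}\prod_{i<j}|\lambda_i-\lambda_j|\prod_ke^{-\lambda_k^2/2}\prod_{y_k>0}\operatorname{erfc}(\sqrt2y_k),\qquad C_n=2^{n(n+1)/4}\prod_{k=1}^n\Gamma(k/2).$$

**(E2)** Condition on the spectrum, and order its real points and conjugate pairs in any way. Up to an independent Haar rotation, $A$ is block lower triangular with independent blocks. The entries below the diagonal blocks are standard Gaussian. A diagonal block $A_k$ is either a real eigenvalue or a real matrix unitarily similar to $\begin{pmatrix}\lambda_k&\delta_k\\0&\bar\lambda_k\end{pmatrix}$. The density of $\delta_k\ge0$ is proportional to $\delta(\delta^2+4y_k^2)^{-1/2}e^{-\delta^2/2}$. Hence $\mathbb P(\delta_k>t)\le e^{-t^2/2}$.

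## 3 A necessary and a sufficient controllability condition

The matrix $H$ is *hyperbolic* if it has no eigenvalue on $i\mathbb R$. Put
$$\Pi(\omega)=-B^TJ(i\omega-H)^{-1}B,\qquad \Pi_\infty=B^TJHB=\lim_{\omega\to\infty}\omega^2\Pi(\omega).$$
If $(i\omega-H)v=Bu$, then $u^*\Pi(\omega)u=v^*JBu=v^*(i\omega J-JH)v$. In particular $\Pi(\omega)$ is Hermitian.

**Proposition 1.** *For almost every $H$, if $(\Sigma)$ is not controllable, then $H$ is hyperbolic and one of $\pm\Pi$ is positive semidefinite on all of $\mathbb R$.*

*Proof.* Almost surely $H$ has simple spectrum and $(H,B)$ satisfies Kalman's condition. Indeed both conditions are Zariski open, and $\operatorname{diag}(1,\dots,n,-1,\dots,-n)$ has a cyclic vector, which $\mathbf U(n)$ brings onto the first column of $B$.

Suppose that $u^*\Pi(\omega)u$ takes both signs, which it then does at nonzero frequencies. Along the periodic solution of $\dot v=Hv+Bu$ with input $\operatorname{Re}(e^{i\omega t}u_0)$, the mean of $v^TJBu$ is $\frac12u_0^*\Pi(\omega)u_0$. Steer $0$ to this solution, follow it for many periods, and return to $0$. We obtain two loops, on a common interval $[0,T]$, for which $\int v^TJBu$ has opposite signs.

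Multiplied by $e^{dt/2}$, they become loops of the first equation of (1). Add a multiple of one of them to any control that steers $v$ to a prescribed value in time $T$. Then $z(T)$ is a quadratic polynomial in the multiplier, with leading coefficient $\frac12e^{dT}\int v^TJBu$. So $z(T)$ is unbounded above and below on a connected set of controls, and $(\Sigma)$ is controllable.

Finally, suppose $He=i\omega_0e$ with $e\neq0$. Then $e^*J$ is a left eigenvector, and $e^*JB\ne0$ by Kalman's condition. So $\Pi$ has a simple pole at $\omega_0$ with nonzero residue, and it takes both signs. $\square$

**Proposition 2.** *If $d\ne0$, $H$ is hyperbolic, $\Pi_\infty\succ0$ and $\Pi(\omega)\succ0$ for all real $\omega$, then $(\Sigma)$ has a definite quadratic obstruction.*

*Proof.* If $P$ is symmetric and $PB=-JB$, then $w=z+\frac14v^TPv$ satisfies $\dot w=dw+lv+\frac12v^TPHv$. One such matrix is $P_0=\begin{pmatrix}0&I\\I&0\end{pmatrix}$. The others are $P_0+\pi^TP'\pi$, where $\pi$ is a surjection with kernel $\operatorname{ran}B$ and $P'$ is symmetric.

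Suppose none of them makes $PH+H^TP$ positive definite. By separation, there is a nonzero $W\succeq0$ with
$$\pi(HW+WH^T)\pi^T=0,\qquad \operatorname{tr}(WP_0H)\le0.$$
Put $F=\pi HW^{1/2}$ and $G=\pi W^{1/2}$. Then $(G+F)(G+F)^*=(G-F)(G-F)^*$, so $G+F=(G-F)U$ with $U$ unitary.

Applying $W^{1/2}$ to an orthonormal eigenbasis of $U$ gives $W=\sum v_kv_k^*$. Each $v_k$ satisfies either $v_k=Bu$ or $(i\omega-H)v_k=Bu$, for some $u$ and some real $\omega$. Accordingly, $\operatorname{Re}v_k^*P_0Hv_k$ equals $u^*\Pi_\infty u$ or $u^*\Pi(\omega)u$. It is positive whenever $v_k\neq0$, a contradiction. $\square$

For $v=(\xi,\eta)$, the choice $P=P_0$ gives
$$Q'=\tfrac12(\xi^TN\xi+\eta^TR\eta). \tag{2}$$

## 4 Hyperbolic derivations

Let $\mathcal H$ be the event that $H$ is hyperbolic, and let $h_n=\mathbb P(\mathcal H)$.

### 4.1 Triangular form

**Proposition 3.** *Let $U$ be Haar distributed in $\mathbf U(n)$, independent of $A$ and $N$, and let $\widehat H=\begin{pmatrix}A&0\\N&-A^T\end{pmatrix}$. For every measurable $\Phi\ge0$,*
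$$\mathbb E[\Phi(H)1_{\mathcal H}]=c_n\,\mathbb E\Big[\Phi(U\widehat HU^T)\prod_{i\le j}(\lambda_i+\lambda_j)\prod_k1_{x_k>0}\Big],\qquad c_n=2^{-n(n+3)/4}\prod_{k=1}^n\frac{\Gamma(k/2)}{\Gamma(k)},$$
*where the $\lambda_k=x_k+iy_k$ are the eigenvalues of $A$.*

*Proof.* The stable subspace of a hyperbolic $H$ is Lagrangian. Hence $H=U\widehat HU^T$ with all $x_k>0$, uniquely up to $O(n)$. This is the Hamiltonian Schur form [PV].

Moving $U$ in the direction $\begin{pmatrix}0&X\\-X&0\end{pmatrix}$, with $X$ symmetric, changes the upper right block by $-(AX+XA^T)$. The Jacobian is therefore $\prod_{i\le j}(\lambda_i+\lambda_j)$.

The constant is the product of two factors. The density of $R$ at $0$ is $(2\pi)^{-n(n+1)/4}2^{-n/2}$. The volume of $\mathbf U(n)/O(n)$ is $\prod_k|S^{2k-1}|/|S^{k-1}|$. $\square$

Given $\mathcal H$, we may thus replace $H$ by $\widehat H$, and $\operatorname{ran}B$ by an independent uniform isotropic $m$-plane. The matrix $N$ is GOE. The law of $A$ is the Ginibre law reweighted by a function of the spectrum, so (E2) still holds.

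**Lemma 1.** *Let $m\le n/100$. A uniform isotropic $m$-plane is the range of $\binom{\Gamma}{\Gamma'}$, where:*

1. *$\Gamma$ has a density $\varrho$ with respect to the standard Gaussian law $\mathbb P_0$ on $n\times m$ matrices. This density depends only on the singular values, $\varrho\ge C^{-m^2}$ when $\|\Gamma\|\le2\sqrt n$, and $\mathbb E_0\varrho^2\le C^{m^2}$.*
2. *Given $\Gamma$, the matrix $\Gamma'$ is standard Gaussian in the subspace where $\Gamma^T\Gamma'$ is symmetric.*

*Proof.* The Gelfand–Leray measure $\delta(B^TJB)e^{-\|B\|_2^2/2}dB$ on matrices of rank $m$ is $\mathbf U(n)$-invariant. For almost every point, $\Gamma$ has rank $m$.

The linear map $\Gamma'\mapsto\Gamma^T\Gamma'-\Gamma'^T\Gamma$ has Jacobian proportional to $\prod_{i<j}(\sigma_i^2+\sigma_j^2)^{1/2}$, where the $\sigma_i$ are the singular values of $\Gamma$. So $\varrho$ is proportional to the inverse $\varrho_0$ of this product.

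On $\{\|\Gamma\|\le2\sqrt n\}$, an event of probability at least $1/2$, we have $\varrho_0\ge(8n)^{-m(m-1)/4}$. Moreover $\varrho_0^2\le\prod_i\sigma_i^{-(m-1)}$, and $\prod\sigma_i$ is a product of independent variables $\chi_k$, $n-m<k\le n$. As $\mathbb E\chi_k^{-2m}\le(2/n)^m$, we get $\mathbb E_0\varrho_0^2\le(2/n)^{m(m-1)/2}$. Both bounds follow. $\square$

From now on $\mathbb P_0$ also denotes the joint law in which $A$ has its conditioned law and $\Gamma$ is independent standard Gaussian.

Solving $(i\omega-\widehat H)v=\binom{\Gamma}{\Gamma'}u$ gives
$$u^*\Pi(\omega)u=\xi^*N\xi+2\operatorname{Re}\xi^*\Gamma'u,\qquad \xi=(i\omega-A)^{-1}\Gamma u. \tag{3}$$

Put $X(s)=(s-A)^{-1}\Gamma$ and $\Xi(s)=\binom{I_m}{X(s)}$. In the basis of (E2), let $\Xi_k$ consist of $I_m$ and the first $k$ block rows of $X$. The $k$-th block row is
$$X_k=(s-A_k)^{-1}G_k\Xi_{k-1}. \tag{4}$$
Under $\mathbb P_0$, the real matrices $G_k$ are standard Gaussian and independent of each other and of the diagonal blocks.

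### 4.2 A determinant

In this subsection and the next, $s=x+iy$. Equip the polynomials with the norm $\|p\|^2=\frac1\pi\int|p|^2e^{-|s|^2}dxdy$, for which the $e_j=s^j/\sqrt{j!}$ are orthonormal.

We consider bilinear forms $b(p,q)$, where $p$ is odd, $q$ is even, and both are real of degree less than $2n$. We identify them with their matrices in this basis. Put
$$\kappa(y)=\operatorname{sgn}(y)\,e^{2y^2}\operatorname{erfc}(\sqrt2|y|).$$
This function decreases on $(0,\infty)$, with $\kappa(0^+)=1$, and $|\kappa(y)|\le C/(1+|y|)$.

**Proposition 4.** *Let $\tau>0$, and let $\phi>0$ be bounded with $\phi(\bar s)=\phi(s)$. Let $\Phi=\tau^{\#\{k:\,y_k=0\}}\prod_{y_k>0}\phi(\lambda_k)$, where the $\lambda_k$ are the eigenvalues of $H$ with positive real part. Then*
$$\big(\mathbb E[\Phi1_{\mathcal H}]\big)^2=\gamma_n\det b,\qquad \gamma_n=\prod_{j<n}\sqrt{\pi(j+\tfrac12)}\binom{2j}{j}4^{-j}\le(2n)^C,$$
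$$\sqrt{2\pi}\,b(p,q)=2\tau^2\int_0^\infty pq\,e^{-x^2}dx+2i\int_{x>0}\bar p\,(q'-sq)\,\kappa\,\phi\,e^{-|s|^2}dxdy. \tag{5}$$
*If $\tau=1$ and $\phi$ is $C^1$, equal to $1$ near both axes and outside a compact set, then*
$$b(p,q)=\frac2\pi\int_{x>0}\bar pq\,\Omega\,e^{-|s|^2}dxdy+\mathcal E(p,q), \tag{6}$$
*where*
$$\Omega=\phi-\sqrt{\pi/8}\;\kappa\,(i\partial_x+\partial_y)\phi,\qquad \mathcal E(p,q)=\frac{-i}{\sqrt{2\pi}}\int_{\mathbb R}\overline{p(iy)}\,q(iy)\,\kappa\,e^{-y^2}dy.$$

*Proof.* Combine Proposition 3 with (E1). The Vandermonde determinant times $\prod_{i\le j}(\lambda_i+\lambda_j)$ equals $2^n\det(\lambda_i^{2j+1})_{0\le j<n}$, and $2^nc_n/C_n=2^{-n^2/2}/\prod_{j<n}j!$.

Put $F_j=s^{2j+1}e^{-s^2/2}$. We integrate the determinant by de Bruijn's formula as in [Si]; that computation uses nothing about the functions in the rows. The result is the Pfaffian of an antisymmetric matrix $\alpha$, bordered by $\mathbf v_j=\tau\int_0^\infty F_j$ when $n$ is odd.

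For both parities, its square is $\det(\alpha+\mathbf v\mathbf v^T)$. The entries of this matrix are $a(F_j,F_k)$, where
$$a(F,G)=2\tau^2\!\!\iint_{0<x<x'}\!\!F(x)G(x')-2i\int_{x>0}F(\bar s)G(s)\,\phi\,\kappa\,e^{-2y^2}dxdy.$$
Take $F=pe^{-s^2/2}$ and $G=-(qe^{-s^2/2})'$. The map $q\mapsto sq-q'$ is unitriangular in the monomial bases. This gives (5), and passing to the $e_j$ gives $\gamma_n$. The factors of $\gamma_n$ are $1+O(1/(j+1))$.

For (6), observe that
$$2i\,\bar p\,(q'-sq)\,e^{y^2-x^2}=(i\partial_x+\partial_y)\big(\bar pq\,e^{y^2-x^2}\big),\qquad (\kappa e^{-2y^2})'=2\delta_0-\sqrt{8/\pi}\,e^{-2y^2},$$
and integrate by parts. The Dirac mass cancels the first term of (5), and the boundary $x=0$ gives $\mathcal E$. $\square$

As a check, the first values are $h_1=1/\sqrt2$ and $h_2=(1+\sqrt2)/4$. The simulations of [Be] give $0.71$ and $0.6$.

### 4.3 Eigenvalues near the imaginary axis

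**Proposition 5.** *Let $\lambda_k=x_k+iy_k$ be the eigenvalues of $H$ with $x_k>0$.*

1. *We have $e^{-C\sqrt n}\le h_n\le e^{-c\sqrt n}$.*
2. *For $m\ge1$ and $\psi(s)=(1+x/\sqrt m)^{-3}$, we have $\mathbb E[\sum_k\psi(\lambda_k)\mid\mathcal H]\le C\sqrt{mn}$.*
3. *Let $f\ge0$ be $C^2$, symmetric in both axes, and zero near $i\mathbb R$. Assume that it is supported in $\{|s|\le\sqrt n/4,\ |y|\ge\sqrt n/20\}$ and that its Hessian has norm at most $1/100$. Then, for $n\ge C$,*
$$\log\mathbb E\Big[1_{\mathcal H}\exp\Big(-\sum_{y_k>0}f(\lambda_k)\Big)\Big]\le-0.3\int_{x,y>0}f+C|\operatorname{supp}f|+C\log n.$$

*Proof.* On polynomials of degree less than $2n$, the functional $p\mapsto p(s)e^{-|s|^2/2}$ has squared norm
$$\chi(s)=e^{-|s|^2}\sum_{j<2n}\frac{|s|^{2j}}{j!}\le\min\big(1,4^ne^{-|s|^2/2}\big).$$
Hence $\|\mathcal E\|_1\le C\log2n$.

For $\tau=\phi=1$ we have $b=M+\mathcal E$, where $M(p,q)=\frac1\pi\int\operatorname{sgn}(x)\bar pqe^{-|s|^2}$ is a contraction. We shall also use the inequality $|\det b|\le\exp(\|b\|_1-n)$.

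Let $p\mapsto\check p$ send $e_j$ to the orthonormal Hermite function $\varphi_j(t)$, where $\varphi_0^2$ is the standard Gaussian density. The operator $L_+=s+\partial_s$ becomes multiplication by $t$, and
$$M(p,q)=\int\check p\,\check q\operatorname{erf}(t/\sqrt2)\,dt.$$
Indeed, for $p=e^{as}$ and $q=e^{a's}$ both sides equal $e^{aa'}\operatorname{erf}((a+a')/2)$.

*Upper bound in 1.* The classical asymptotics [Sz, §8.22] give $\int_{-1}^1\varphi_{2j}^2\ge c(j+1)^{-1/2}$. So $\|M\|_2^2\le n-c\sqrt n$, whence $\|M\|_1\le n-c\sqrt n$. Therefore $h_n^2\le(2n)^Ce^{-c\sqrt n}$. Since $h_n<1$ for every $n$, the bound follows.

*Lower bound in 1.* With $g(y)=q(iy)e^{-y^2/2}$ we find
$$\sqrt{2\pi}\,\mathcal E(L_+q,q)=\int_0^\infty(g^2)'\kappa\,dy\ge-q(0)^2.$$
Hence the form $b'(p,q)=b(p,q)+(2\pi)^{-1/2}(L_+^{-1}p)(0)\,q(0)$ satisfies
$$b'(L_+q,q)\ge\int\check q^2\,t\operatorname{erf}(t/\sqrt2)\,dt.$$
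A real matrix whose symmetric part dominates $S\succ0$ has determinant at least $\det S$. We have $\det L_+=\prod_{j<n}\sqrt{2j+1}$. Substituting $r=t^2/2$ and passing to the Laguerre polynomials $\mathrm L_j$ gives
$$\gamma_n\det b'\ \ge\ \mathcal D_n:=\det\Big(\int_0^\infty \mathrm L_j\mathrm L_k\operatorname{erf}(\sqrt r)\,e^{-r}dr\Big)_{j,k<n}.$$
It is known [AW] that $e^{-r}\mathrm L_j(r)^2$ is at most $1$, and at most $C(jr)^{-1/2}$ for $r\le j$. Jensen's inequality, applied in an eigenbasis, yields
$$\log\mathcal D_n\ge\sum_{j<n}\int_0^\infty \mathrm L_j^2\,e^{-r}\log\operatorname{erf}(\sqrt r)\,dr\ge-C\sqrt n.$$

It remains to remove the rank one term. Since $q(0)=\int_0^\infty G$, the form $b'$ corresponds to $\alpha+\mathbf u\mathbf v^T$, where $\mathbf u(p)=\mathbf v(p)+(L_+^{-1}p)(0)$. For antisymmetric $\alpha$ we have
$$\det(\alpha+\mathbf u\mathbf v^T)^2=\det(\alpha+\mathbf v\mathbf v^T)\det(\alpha+\alpha'),$$
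with $\alpha'=\mathbf u\mathbf v^T-\mathbf v\mathbf u^T$ for even $n$, and $\alpha'=\mathbf u\mathbf u^T$ for odd $n$. For even $n$ this follows from the determinant lemma. For odd $n$ it holds because the adjugate of $\alpha$ is symmetric of rank at most one.

So $(\det b')^2=\det b\,\det b''$, where $b''-b$ has rank at most $3$. The norm of $b''-b$ is at most $(2n)^C$, because
$$|\mathbf v(e_{2j+1})|=|(L_+^{-1}e_{2j+1})(0)|=2^jj!/\sqrt{(2j+1)!}\le1.$$
By Weyl's inequalities, $|\det b''|\le(2n)^Ce^{\|\mathcal E\|_1}\le(2n)^C$. Thus $h_n^2\ge(2n)^{-C}\mathcal D_n^2\ge e^{-C\sqrt n}$.

*Proof of 2.* Take $\tau=2$ and $\phi=1+\psi$ in (5). The functional $q\mapsto(q'-\bar sq)e^{-|s|^2/2}$ has norm at most $1$, so $|q'-sq|e^{-|s|^2/2}\le(1+2|y|)\|q\|$. Therefore
$$\|b-M-\mathcal E\|_1\le C\int_0^\infty\chi\,dx+C\int_{x>0}\psi\sqrt\chi\,dxdy\le C\sqrt{mn}.$$
By item 1, $\mathbb E[\Phi\mid\mathcal H]\le e^{C\sqrt{mn}}$. Now apply Jensen's inequality, noting that $\log\Phi\ge c\sum\psi(\lambda_k)$.

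*Proof of 3.* Take $\phi=e^{-f}$ in (6), so that $|\Omega|\le e^{-f}(1+C1_{\operatorname{supp}f})$. For a measure $\mu$, let $\mathcal G(\mu)$ be the Gram matrix of $e_0,\dots,e_{2n-1}$. Put
$$\mu_t=\tfrac1\pi e^{-|s|^2-tf}dxdy,\qquad \mu'=C1_{\operatorname{supp}f}\,\mu_1+C|\kappa|e^{-y^2}\delta_0(x)\,dy.$$
These measures are even, so even and odd polynomials are orthogonal for them. The Cauchy–Schwarz inequality for determinants gives $|\det b|^2\le\det\mathcal G(\mu_1+\mu')$.

Let $\mathcal B_t(s)$ be the supremum of $|p(s)|^2e^{-|s|^2-tf(s)}/\int|p|^2d\mu_t$ over polynomials of degree less than $2n$. Then $\mathcal G(\mu_0)=I$ and
$$\frac d{dt}\log\det\mathcal G(\mu_t)=-\frac1\pi\int f\mathcal B_t.$$

Fix $s_0$ and $t\in[0,1]$, and put $a=\bar s_0+t\,\partial_sf(s_0)$. The mean value inequality for $pe^{-as}$ on the unit disc around $s_0$ gives $\mathcal B_t\le C$. Also $\mathcal B_1\le e^{n}\chi$, since $f\le n$. By concavity of $\log\det$, adding $\mu'$ increases $\log\det\mathcal G(\mu_1)$ by at most $C|\operatorname{supp}f|+C\log n$.

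Now let $s_0\in\operatorname{supp}f$. By Taylor's formula, $|e^{as}|^2e^{-|s|^2-tf}$ is at most $e^{-0.995|s-s_0|^2}$ times its value at $s_0$. That value is at least $e^{-n}$. As $|a|^2\le n/10$, truncating $e^{as}$ to degree less than $2n$ makes an error of squared norm at most $2e^{-3n}$. Hence $\mathcal B_t(s_0)\ge0.99$ for large $n$.

Since $\int_{\mathbb C}f=4\int_{x,y>0}f$ and $0.99/\pi>0.3$, the claim follows from Proposition 4. $\square$

## 5 Obstruction to controllability: the lower bound

A GOE matrix has norm at most $C\sqrt n$ with probability at least $1/2$. Shifting it by $2C\sqrt n\,I$ and using (G2), we see that the form (2) is positive definite with probability at least $e^{-Cn^2}$. This settles the case $m>n/100$, so we assume $m\le n/100$.

Let $E_\omega=\{\xi:(i\omega-A)\xi\in\operatorname{ran}\Gamma\}$ and $E_\infty=\operatorname{ran}\Gamma$, with orthogonal projectors $P_\omega$. We show that this closed curve is short and stays near a subspace of small dimension. Lengths of curves of projectors are measured in $\|\cdot\|_2$.

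### 5.1 Curves of subspaces

Given a disc, $\mathsf M[u]$ denotes the mean of $u$ on its boundary minus the value of $u$ at its center.

**Lemma 2.** *Let $Y(s)$ be an $(n-m)\times n$ matrix, affine in $s$ and of full rank for all $s\in\mathbb C$. Take a disc of center $s_0\in i\mathbb R$ and radius $r$. Put $T=\frac12\mathsf M[\log\det YY^*]$ and $I=\{s\in i\mathbb R:|s-s_0|\le r/4\}$. Then:*

1. *the projector on $\ker Y(s)$, $s\in I$, describes a curve of length at most $C(1+T)$;*
2. *there is a subspace $W$ of dimension at most $m+2T$ such that $\operatorname{dist}(\xi,W)\le|\xi|/2$ for all $s\in I$ and $\xi\in\ker Y(s)$.*

*Proof.* Let $\mathbf y(s)$ be the vector of maximal minors of $Y$, so that $|\mathbf y|^2=\det YY^*$. The Plücker embedding is isometric, so the length in question is that of the curve $\mathbf y\mathbf y^*/|\mathbf y|^2$.

Let $G$ be a standard Gaussian Hermitian matrix, and put $f(s)=\mathbf y(-\bar s)^*G\mathbf y(s)$. By [EK], the length is $\pi$ times the expected number of zeros of this polynomial on $I$.

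We have $\mathbb E|f(s)|^2=|\mathbf y(s)|^2|\mathbf y(-\bar s)|^2$, and $f(s_0)$ is a real Gaussian. Hence $\mathbb E\,\mathsf M[\log|f|]\le2T+C$. Jensen's formula gives item 1.

The matrix Fejér–Riesz theorem [Ro] gives a matrix polynomial $O$, invertible on the closed disc, with $OO^*=YY^*$ on the circle. Then $\Psi=O^{-1}Y$ is a holomorphic contraction, and $\det\Psi(s_0)\Psi(s_0)^*=e^{-2T}$. So at most $2T$ of the $n-m$ singular values of $\Psi(s_0)$ are at most $1/2$.

Let $W$ be spanned by the corresponding right singular vectors and by the kernel of $\Psi(s_0)$. If $\Psi(s)\xi=0$ with $s\in I$, the Schwarz lemma gives $|\Psi(s_0)\xi|\le|\xi|/4$. This proves item 2. $\square$

Let $\mathsf M_j$, $j\in\mathbb Z$, refer to the disc of center $s_j=i(2j+1)\sqrt m/4$ and radius $\sqrt m$. Put
$$\mathcal U(s)=\log\det\big((s-A)(s-A)^*+\Gamma\Gamma^T\big)=\log\big(|\det(s-A)|^2\det\Xi^*\Xi\big).$$
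This function is subharmonic, so $\mathsf M_j[\mathcal U]\ge0$.

**Lemma 3.** *We have $\mathbb E_0\sum_j\mathsf M_j[\mathcal U]\le C\sqrt{mn}$.*

*Proof.* Condition on the diagonal blocks, and write $Z=s-A_k$. By (4),
$$\mathcal U=\sum_k\log\det(ZZ^*+S_k),\qquad S_k=G_kPG_k^T,$$
where $P$ projects on the range of $\Xi_{k-1}(s)$. Given the previous rows, $\mathbb ES_k=mI$ and $\mathbb E\|S_k\|^2\le Cm^2$.

Let $u_k=\log\det(ZZ^*+m)$, and let $\sigma$ be the smallest singular value of $Z$. By concavity, $\mathbb E\log\det(ZZ^*+S_k)\le u_k$ everywhere. We claim that at $s=s_j$
$$u_k-\mathbb E\log\det(ZZ^*+S_k)\le Cm^2/(\sigma^2+m)^2. \tag{7}$$

Suppose first that $\sigma^2\ge m/16$. Put $E=(ZZ^*+m)^{-1/2}(S_k-m)(ZZ^*+m)^{-1/2}$. Then $I+E\succeq1/17$, so $\log\det(I+E)\ge\operatorname{tr}E-C\operatorname{tr}E^2$. Taking expectations gives (7).

Otherwise the block has size two, because $\|Z\|\ge|\operatorname{Im}s_j|\ge\sqrt m/4$. Let $e$ be the left singular vector for $\sigma$. Then
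$$\det(ZZ^*+S_k)\ge\|Z\|^2e^*S_ke,\qquad \det(ZZ^*+m)\le34m\|Z\|^2,$$
and (7) follows from (G4).

Next,
$$\partial_s\partial_{\bar s}u_k=m\operatorname{tr}\big[(ZZ^*+m)^{-1}(Z^*Z+m)^{-1}\big]\le2m/(\sigma^2+m)^2.$$
As $\sigma$ is 1-Lipschitz in $s$, the quantity $\mathsf M_j[u_k]$ is also bounded by the right side of (7).

Finally, $\sigma\ge\operatorname{dist}(s_j,\operatorname{spec}A_k)-\delta_k$, with $\delta_k=0$ for blocks of size one. So block $k$ contributes at most
$$C(1+\delta_k)^4\big(1+\operatorname{dist}(s_j,\operatorname{spec}A_k)/\sqrt m\big)^{-4}.$$
Summing over $j$ and averaging over $\delta_k$ gives $C\psi(\lambda_k)$. Proposition 5(2) concludes. $\square$

**Proposition 6.** *With $\mathbb P_0$-probability at least $1/2$, the following hold together:*

1. *$\|A\|\le C_0\sqrt n$ for an absolute constant $C_0$, and the singular values of $\Gamma$ lie in $[\sqrt n/2,2\sqrt n]$;*
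2. *the curve $P_\omega$, $\omega\in\mathbb R\cup\{\infty\}$, has length at most $C\sqrt{mn}$;*
3. *there is a real subspace $W$ of dimension at most $C\sqrt{mn}$ such that $|P_W\xi|^2\ge\frac34|\xi|^2$ on every $E_\omega$.*

*Proof.* We have $\|A\|\le\|H\|$, and $\mathbb P(\|H\|>C_0\sqrt n)\le h_n/10$ for large $C_0$, by (G3) and Proposition 5(1). With (G3) for $\Gamma$ and Markov's inequality in Lemma 3, we get an event of probability at least $1/2$ on which item 1 holds and $\sum\mathsf M_j[\mathcal U]\le C\sqrt{mn}$.

Take $Y(s)=\pi(s-A)$, where the rows of $\pi$ are an orthonormal basis of $(\operatorname{ran}\Gamma)^\perp$. Almost surely $Y(s)$ has full rank for all $s$, by Kalman's condition. Jacobi's identity for complementary minors gives
$$\det YY^*=|\det(s-A)|^2\det(X^*X)/\det(\Gamma^T\Gamma).$$

The range $|\omega|\le2C_0\sqrt n$ is covered by $C\sqrt{n/m}$ segments of Lemma 2. On the corresponding discs $X^*X\succeq cI$, so $\log\det\Xi^*\Xi-\log\det X^*X$ lies in $[0,Cm]$. Hence $2T_j\le\mathsf M_j[\mathcal U]+Cm$. By Lemma 2, the lengths and the dimensions both add up to at most $C\sqrt{mn}$.

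For $|\omega|\ge2C_0\sqrt n$ we have $E_\omega=(I+iA/\omega)^{-1}\operatorname{ran}\Gamma$. Each $\xi\in E_\omega$ is then within $|\xi|/2$ of $\operatorname{ran}\Gamma$. Differentiating in $1/\omega$ shows that this arc has length at most $C\sqrt m$.

Take for $W$ the span of $\operatorname{ran}\Gamma$ and of the real and imaginary parts of the subspaces given by Lemma 2. $\square$

### 5.2 Proof of the lower bound

Fix $(A,\Gamma)$ as in Proposition 6. Put $K=\Gamma'(\Gamma^T\Gamma)^{-1}\Gamma^T$ and $S=K+K^T-P_\infty K$. Since $\Gamma^T\Gamma'$ is symmetric, $S$ is symmetric and $S\Gamma=\Gamma'$. So (3) becomes
$$u^*\Pi(\omega)u=\xi^*\widetilde N\xi,\qquad \widetilde N=N-SA-A^TS,$$
and $\Pi_\infty=\Gamma^T\widetilde N\Gamma$.

The matrix $\widetilde N$ is linear in $(N,\Gamma')$, with $\|\widetilde N\|_2\le\|N\|_2+C\|\Gamma'\|_2$. It is therefore centered Gaussian with bounded covariance. It follows that
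$$\mathbb E\|P_\omega\widetilde NP_\omega\|\le C\sqrt m,\qquad \mathbb E\Big\|\frac{d}{d\omega}\big(P_\omega\widetilde NP_\omega\big)\Big\|\le C\sqrt m\,\|\dot P_\omega\|_2.$$

On an arc of length at most $1$, the event $\sup\|P_\omega\widetilde NP_\omega\|\le C_1\sqrt m$ thus has probability at least $1/2$, for a suitable absolute $C_1$. This event is symmetric and convex. By (G1), it holds on the whole curve with probability at least $e^{-C\sqrt{mn}}$.

Now shift $N$ by $2C_1\sqrt m\,P_W$. By (G2), this costs at most a factor
$$\exp(-C_1^2m\dim W)\ge\exp(-Cm^{3/2}n^{1/2}).$$
After the shift, $\xi^*\widetilde N\xi\ge\frac12C_1\sqrt m\,|\xi|^2$ on every $E_\omega$, so Proposition 2 applies.

By Proposition 5(1) and Lemma 1, a definite quadratic obstruction has probability at least
$$e^{-C\sqrt n}\cdot\tfrac12C^{-m^2}\cdot e^{-C\sqrt{mn}}\cdot e^{-Cm^{3/2}n^{1/2}}\ \ge\ e^{-C'm^{3/2}n^{1/2}}.\qquad\square$$

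## 6 Controllability: the upper bound

By (3), $\Pi(\omega)\succeq0$ means that $\widehat N=\begin{pmatrix}0&\Gamma'^T\\\Gamma'&N\end{pmatrix}$ is nonnegative on $\operatorname{ran}\Xi(i\omega)$. This is unlikely to hold at many frequencies if the subspaces are nearly orthogonal.

### 6.1 A sign estimate

**Lemma 4.** *Let $N$ be GOE, and let $\Gamma'$ be an independent standard Gaussian in some subspace. Let $F_j\subset\mathbb C^m\times\mathbb C^n$ be finitely many fixed subspaces, of dimensions $m_j$ and with projectors $P_j$. Assume $|u|\le|\xi|$ for all $(u,\xi)\in F_j$. Then*
$$\mathbb P\big(\widehat N\succeq0\text{ on every }F_j\big)\le\exp\Big(-c\,\big(\textstyle\sum m_j^{3/2}\big)^2\big/\big\|\sum P_j\big\|_2^2\Big).$$

*Proof.* Let $U_j$ be an orthonormal basis of $F_j$, and let $F=\sum_j\operatorname{tr}(U_j^*\widehat NU_j)_-$. This function is a supremum of forms $-\operatorname{tr}(\widehat NW)$ with $0\preceq W\preceq\sum P_j$. So it is $C\|\sum P_j\|_2$-Lipschitz.

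By symmetry, and by averaging out $\Gamma'$, we have $\mathbb EF\ge\frac12\sum\mathbb E\|\Theta_j\|_1$, where $\Theta_j$ is $U_j^*\widehat NU_j$ with $\Gamma'$ replaced by $0$. Now $\mathbb E\|\Theta_j\|_2^2\ge m_j^2/4$, and $\mathbb E\|\Theta_j\|_4^4\le Cm_j^3$ by (G3). Hölder's inequality gives $\mathbb E\|\Theta_j\|_1\ge cm_j^{3/2}$.

On the event in question $F=0$, and (G3) concludes. $\square$

### 6.2 Nearly orthogonal subspaces

**Proposition 7.** *There are absolute constants $m_0,\varepsilon_0>0$ with the following property. If $m_0\le m\le\varepsilon_0n$, there are $L\ge c\sqrt{n/m}$ frequencies $\omega_j$ such that, with $\mathbb P_0$-probability at least $1-e^{-cm^2L}$, there exist subspaces $F_j\subset\operatorname{ran}\Xi(i\omega_j)$ satisfying*
$$|u|\le|\xi|\ \text{ on }F_j,\qquad \sum m_j\ge mL/4,\qquad \Big\|\sum P_j\Big\|_2^2\le CmL.$$

*Proof.* We choose in turn a large constant $K$, a small constant $\varepsilon$, and then $m_0$ large and $\varepsilon_0$ small. Let $\Delta=K\sqrt m$, and let $L$ be the largest power of $2$ with $L\Delta\le\sqrt n/1000$. Put $\omega_j=\sqrt n/10+j\Delta$ for $1\le j\le L$.

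*Step 1: there are enough eigenvalues at every scale.* For $1\le2^\ell\le L$, put $t_\ell=2^\ell\Delta$. Call *layer $\ell$* the rectangle
$$t_\ell\le x\le2t_\ell,\qquad \sqrt n/10-20t_\ell\le y\le\sqrt n/10+L\Delta+20t_\ell.$$
Cut it into squares of side $t_\ell/100$; there are at most $CL$ of them. A square of area $a$ is *poor* if it contains fewer than $0.28a$ eigenvalues of $A$.

Fix $\nu>4^{-\ell}L/200$ squares of layer $\ell$. On each of them take a bump of height $\eta=ct_\ell^2$, with integral at least $0.95\eta a$ and Hessian at most $1/100$. Apply Proposition 5(3) to the symmetrized sum of these bumps. The probability that all $\nu$ squares are poor is at most
$$h_n^{-1}\exp\big(-0.005\,\eta\nu a+C\nu a+C\log n\big)\le\exp(-c\,4^\ell m^2L).$$
Here we used that $m_0$ is large. We sum over at most $2^{CL}$ sets of squares, and over $\ell$. Except with probability $e^{-cm^2L}$, every layer $\ell$ has at most $4^{-\ell}L/200$ poor squares.

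Let $\mathcal J$ be the set of $j$ such that, for every $\ell$, no poor square of layer $\ell$ meets the strip $|y-\omega_j|\le20t_\ell$. One poor square excludes at most $42\cdot2^\ell$ indices. Hence $|\mathcal J|\ge L/2$.

*Step 2: weights.* In each square that is not poor, select $\lceil0.28a\rceil$ eigenvalues and call them *active*. In (E2), place all other blocks first, and then the active ones by decreasing layer.

An active block is *exceptional* if $\delta_k>\sqrt n$. Except with probability $e^{-cmn}$, there are at most $m/8$ such blocks. We now condition on all the diagonal blocks.

For $j\in\mathcal J$ we attach weights to the coordinates of $\mathbb C^m\times\mathbb C^n$, block by block.

- For an active block that is not exceptional, let $r_{jk}=|i\omega_j-\lambda_k|^{-1}$, $d_{jk}=1/(\Delta r_{jk})\ge1$ and $\rho_{jk}=d_{jk}^{2/3}$.
- For an exceptional block, let $r_{jk}=\rho_{jk}=0$.
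- For all remaining coordinates, including the first $m$, let $d_{jk}=L$ and $\rho_{jk}=L^{2/3}$.

In the first case, $|i\omega_j-\bar\lambda_k|\ge c\sqrt n$ and $\delta_k\le\sqrt n$. This gives
$$r_{jk}^2\le\|(i\omega_j-A_k)^{-1}\|_2^2\le Cr_{jk}^2.$$

Number the active blocks $1,\dots,k_1$, and put
$$\theta_{jk}=\varepsilon\exp\Big(-0.9\sum_{k'>k}r_{jk'}^2\Big),\qquad 0\le k\le k_1.$$
Each layer contributes to $\sum_k|i\omega_j-\lambda_k|^{-2}$ at least
$$0.28\cdot0.97\int_{1}^{2}\!\!\int_{-20}^{20}\frac{dy\,dx}{x^2+y^2}\ \ge\ 0.28\cdot0.97\cdot2\arctan(10)\log2\ \ge\ 0.79\log2.$$
The exceptional blocks remove at most $1$ in total. So $\theta_{jk}\le C\varepsilon2^{-0.7\ell}$ in layer $\ell$, and $\theta_{j0}\le C\varepsilon L^{-0.7}$.

The active eigenvalues have bounded density, so layer $\ell$ contributes at most $C2^{2\ell/3}$ to $\sum_k\rho_{jk}r_{jk}^2$. Since $0.7>2/3$, we obtain
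$$\theta_{j0}L^{2/3}+\sum_k\theta_{jk}\rho_{jk}r_{jk}^2\le C\varepsilon,\qquad \sum_kr_{jk}^4\le C. \tag{8}$$

*Step 3: localization.* Fix $j\in\mathcal J$ and drop it from the notation. Let $U_k$ be an orthonormal basis of the range of the rows of $\Xi(i\omega)$ up to active block $k$. Put
$$\mathsf S_k=U_k^*\operatorname{diag}(\rho)U_k,\qquad \Lambda_k=\log\det(I+\theta_k\mathsf S_k).$$
Then $\Lambda_0\le C\varepsilon m$ by (8). Put also
$$\mathsf a=(i\omega-A_k)^{-1}G_kU_{k-1},\qquad \mathsf T=(I+\theta_k\mathsf S_{k-1})^{-1},$$
$$V=\|\mathsf a\|_2^2,\qquad V'=\operatorname{tr}\big(\mathsf a(I-\mathsf T)\mathsf a^*\big),\qquad \vartheta=\operatorname{tr}(I-\mathsf T)\le m.$$
By (4),
$$\Lambda_k=\log\det(I+\theta_k\mathsf S_{k-1})+\log\det\big(I+(1+\theta_k\rho_k)\mathsf a\mathsf T\mathsf a^*\big)-\log\det(I+\mathsf a\mathsf a^*).$$
The first term is convex in $\log\theta_k$, with derivative $\vartheta$. For the other two we use the concavity of $\log\det$. This gives
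$$\Lambda_k-\Lambda_{k-1}\le0.9\,r_k^2\vartheta+\theta_k\rho_kV-\frac{V'}{1+V}. \tag{9}$$
In particular $\Lambda$ does not increase at an exceptional block.

At the other blocks, given the past, $V$ and $V'$ are nonnegative Gaussian quadratic forms. Their eigenvalues are at most $Cr_k^2$, and
$$\mathbb EV\le Cmr_k^2,\qquad \mathbb EV'\ge r_k^2\vartheta.$$
As $mr_k^2\le K^{-2}$, (G4) gives $\mathbb P(V>0.05)\le e^{-c/r_k^2}$ for $K$ large.

Let $\mu>0$ satisfy $\mu\rho_kr_k^2\le C\varepsilon$. For small $\varepsilon$, (G4) yields
$$\mathbb Ee^{2\mu\theta_k\rho_kV}\le e^{C\mu m\theta_k\rho_kr_k^2},$$
$$\mathbb Ee^{-2\mu V'/(1+V)}\le\mathbb Ee^{-1.9\mu V'}+e^{-c/r_k^2}\le e^{-1.8\mu r_k^2\vartheta}\,(1+Cr_k^4).$$
The last step uses $\mu r_k^2\vartheta\le C\varepsilon m\le C\varepsilon/r_k^2$. By (9) and the Cauchy–Schwarz inequality,
$$\log\mathbb Ee^{\mu(\Lambda_k-\Lambda_{k-1})}\le C\mu m\theta_k\rho_kr_k^2+Cr_k^4. \tag{10}$$

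We now combine the frequencies, without assuming any independence between them. For each such block $k$, the numbers $q_{jk}=cd_{jk}^{-4/3}$ satisfy $\sum_jq_{jk}\le1$. Let $\beta=\varepsilon m$. Then $\mu=\beta/q_{jk}$ is allowed in (10).

Apply Hölder's inequality with exponents $1/q_{jk}$ at each step, and use (8):
$$\log\mathbb E\exp\Big(\beta\sum_{j\in\mathcal J}\Lambda_{j,k_1}\Big)\le C\varepsilon\beta mL+CL.$$
For $\varepsilon$ small and $m_0$ large, it follows that $\sum_j\Lambda_{j,k_1}\le mL/20$, except with probability $e^{-cm^2L}$.

*Step 4: the subspaces.* Since $\theta_{j,k_1}=\varepsilon$, the matrices $\mathsf S_{j,k_1}$ have in total at most $mL/10$ eigenvalues above $1/\varepsilon$. Discard the corresponding eigenvectors. In the span of the others, let $F_j$ consist of the vectors that vanish on the exceptional coordinates. Put $F_j=0$ for $j\notin\mathcal J$. Then
$$\sum m_j\ge\tfrac34m|\mathcal J|-mL/10\ge mL/4,$$
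and every $\zeta\in F_j$ satisfies
$$\sum_kd_{jk}^{2/3}|\zeta_k|^2\le|\zeta|^2/\varepsilon.$$
The first $m$ coordinates have weight $L^{2/3}$. So $|u|\le|\xi|$ on $F_j$ when $\varepsilon_0$ is small.

Let $\mathbf U$ be the concatenation of orthonormal bases $U_j$ of the $F_j$. Let $Q_{ji}$ project on the coordinates with $2^i\le d_{jk}<2^{i+1}$, and let $\mathbf U_i$ be the concatenation of the $Q_{ji}U_j$. Then
$$\mathbf U=\sum_{i\ge0}\mathbf U_i,\qquad \|Q_{ji}U_j\|^2\le C2^{-2i/3},\qquad \sum_jQ_{ji}\preceq C2^iI.$$
Hence $\|\mathbf U_i\|^2\le C2^{i/3}$ and $\|\mathbf U_i\|_2^2\le CmL2^{-2i/3}$, so that $\|\mathbf U_i\|_4^4\le CmL2^{-i/3}$. The triangle inequality gives
$$\Big\|\sum P_j\Big\|_2^2=\|\mathbf U\|_4^4\le CmL.\qquad\square$$

### 6.3 Proof of the upper bound

We may increase $m_0$ and decrease $\varepsilon_0$ without changing the other constants of Proposition 7. There are three cases.

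If $m\le m_0$, then Propositions 1 and 5(1) give $p_{n,m}\le h_n\le e^{-c\sqrt n}$.

Suppose $m>m_0$ and $m\ge\varepsilon_0n$. By Proposition 1, non-controllability almost surely forces $\Pi_\infty$ to be semidefinite. This matrix is the upper left $m\times m$ block of the GOE matrix $N$ of Section 2.1. Lemma 4, with a single subspace, gives $p_{n,m}\le2e^{-cm^2}$.

In the remaining case we condition on $\mathcal H$. By Lemma 1 and the Cauchy–Schwarz inequality, the subspaces of Proposition 7 exist except with probability $C^{m^2}e^{-cm^2L}$. When they exist, $\sum m_j^{3/2}\ge L(m/4)^{3/2}$ by convexity. Lemma 4 then bounds the probability that $\Pi\succeq0$ on $\mathbb R$ by $e^{-cm^2L}$.

The same bound holds for $-\Pi$, by symmetry. For small $\varepsilon_0$ the integer $L$ is large, and the factor $C^{m^2}$ is absorbed. Proposition 1 gives
$$p_{n,m}\le e^{-cm^2L}\le e^{-c'm^{3/2}n^{1/2}}.$$
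This completes the proof of Theorem 1. $\square$

**Corollary 1.** *Let $D$ be as in Theorem 1, and let $B_1,\dots,B_m$ be standard Gaussian elements of the Lie algebra, independent of each other and of $D$. Then $(\Sigma)$ fails to be controllable with probability $e^{-\Theta(\sqrt n)}$ if $m=1$, and with probability $0$ if $m\ge2$.*

*Proof.* For $m=1$, condition (C) holds almost surely, and Theorem 1 applies. For $m\ge2$, almost surely $[B_1,B_2]\ne0$ and the rank condition holds. Then $(\Sigma)$ is controllable by the theorem of [DJ] recalled in the introduction. $\square$

## 7 Conclusion

The threshold $m\ge n+1$ of [DJ] cannot be lowered by excluding a null set of drifts. Under (C), it can be lowered to any $m\le n$ by excluding a set of Gaussian measure $e^{-cm^{3/2}n^{1/2}}$, and only the constant $c$ can be improved. The quadratic obstruction of [DJ] already accounts for a set of this order of magnitude on the logarithmic scale.

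We have not proved that $n^{-1/2}\log p_{n,m}$ converges for fixed $m$. Our proofs also use the Gaussian law in an essential way.

## References

[ARS] A. Agrachev, L. Rizzi, P. Silveira, *On conjugate times of LQ optimal control problems*, arXiv:1311.2009.

[AW] R. Askey, S. Wainger, *Mean convergence of expansions in Laguerre and Hermite series*, Amer. J. Math. 87 (1965).

[Be] C. W. J. Beenakker, J. M. Edge, J. P. Dahlhaus, D. I. Pikulin, S. Mi, M. Wimmer, *Wigner–Poisson statistics of topological transitions in a Josephson junction*, arXiv:1305.2924, Appendix A.

[CM] J. T. Chalker, B. Mehlig, *Eigenvector statistics in non-Hermitian random matrix ensembles*, Phys. Rev. Lett. 81 (1998).

[DJ] M. Dath, P. Jouan, *Controllability of linear systems on generalized Heisenberg groups*, arXiv:1510.04224.

[DS] K. Davidson, S. Szarek, *Local operator theory, random matrices and Banach spaces*, Handbook of the Geometry of Banach Spaces I, 2001.

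[Ed] A. Edelman, *The probability that a random real Gaussian matrix has $k$ real eigenvalues, related distributions, and the circular law*, J. Multivariate Anal. 60 (1997).

[EK] A. Edelman, E. Kostlan, *How many zeros of a random polynomial are real?*, Bull. Amer. Math. Soc. 32 (1995).

[FFN] N. Feldheim, O. Feldheim, S. Nitzan, *Persistence of Gaussian stationary processes: a spectral perspective*, Ann. Probab. 49 (2021).

[Ka] E. Kanzieper, M. Poplavskyi, C. Timm, R. Tribe, O. Zaboronski, *What is the probability that a large random matrix has no real eigenvalues?*, arXiv:1503.07926.

[LS] N. Lehmann, H.-J. Sommers, *Eigenvalue statistics of random real matrices*, Phys. Rev. Lett. 67 (1991).

[PV] C. Paige, C. Van Loan, *A Schur decomposition for Hamiltonian matrices*, Linear Algebra Appl. 41 (1981).

[Ra] A. Rantzer, *On the Kalman–Yakubovich–Popov lemma*, Systems Control Lett. 28 (1996).

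[Ro] M. Rosenblum, *Vectorial Toeplitz operators and the Fejér–Riesz theorem*, J. Math. Anal. Appl. 23 (1968).

[Roy] T. Royen, *A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions*, Far East J. Theor. Stat. 48 (2014).

[Si] C. D. Sinclair, *Averages over Ginibre's ensemble of random real matrices*, arXiv:math-ph/0605006.

[Sz] G. Szegő, *Orthogonal Polynomials*, 4th ed., Amer. Math. Soc., 1975.
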